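# The Cost of a Third Kronecker Term in Weighted Structured Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown matrix $A$ can be approximated from any $q$-dimensional linear family, within a factor $1+\epsilon$, using $\widetilde O(\sqrt{q/\epsilon})$ products with $A$ and $A^\top$. Dewasurendra proved this for the Frobenius norm and extended it at no cost to a weight given by one Kronecker product. We determine how far that extension goes. Consider a known positive-definite weight

$$\|M\|_W^2=\sum_{l=1}^r\operatorname{tr}(M^\top\Omega_lM\Gamma_l)$$

with symmetric factors and condition number $\kappa$.

Two terms cost only a factor of two. For three terms, or any larger fixed number, and for $\epsilon$ below a universal constant, the worst-case query complexity is

$$\widetilde\Theta\big(\kappa^{1/4}\sqrt{q/\epsilon}\big).$$

For unrestricted weights the exponent of $\kappa$ is $1/2$. Without a bound on $\kappa$, three terms admit no dimension-free rate: on matrices of order at most $n$, a constant-factor fit from a one-dimensional family can require $n/\operatorname{polylog}n$ queries. The upper bounds are nonadaptive, and the lower bounds hold against adaptive randomized algorithms. The hard weight evaluates the square of a trace that no low-rank functional can read. A log-determinant argument proves this, and a quadratic matrix pencil compresses the construction to three terms.

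## 1 Introduction

The quality of a structured approximation is often measured in a norm supplied by the application. Prediction risk weights a matrix by an input and an output covariance, which is one Kronecker term. A positive-definite matrix equation supplies its energy norm. This has two terms for a Sylvester equation and three or more for a generalized Lyapunov equation (Simoncini, 2016).

A *weight* is a positive-definite operator $W$ on a space of real matrices, with norm $\|M\|_W^2=\langle M,W(M)\rangle_F$. Its condition number $\kappa$ is the ratio of its extreme eigenvalues. It has *$r$ terms* if

$$W(M)=\sum_{l=1}^r\Omega_lM\Gamma_l \tag{1}$$

for symmetric $\Omega_l,\Gamma_l$, which need not be semidefinite.

The algorithm knows $W$ and a $q$-dimensional linear family $\mathcal L$. It computes in real arithmetic and pays only for products $Ax$ and $A^\top y$. It *achieves factor $\alpha$* if it returns $\widehat B\in\mathcal L$ with

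$$\|A-\widehat B\|_W\le\alpha\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{B\in\mathcal L}\|A-B\|_W. \tag{2}$$

In the Frobenius norm, Amsel et al. (2026a) obtained factor $3+\epsilon$ and an additive error from about $\sqrt q$ queries. Dewasurendra (2026, Theorem 2 and Corollary 4) obtained factor $1+\epsilon$, with any fixed success probability, from

$$O\big(\sqrt{q/\epsilon}+\sqrt q\log(2q)\big) \tag{3}$$

nonadaptive queries. Corollary 5 of that paper transfers (3) to one-term weights by whitening, however ill-conditioned they are.

A product with $W(A)$ costs only $r$ products with $A$. This suggests that (3) might hold for every $r$, with a constant depending on $r$. We show that it fails at $r=3$ and find the rate that replaces it.

**Contributions.**

- Three-term weights can require $\kappa^{1/4}\sqrt{q/\epsilon}/\operatorname{polylog}\kappa$ queries, for all $q$, all $\kappa$, and all sufficiently small $\epsilon$.
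- A nonadaptive algorithm matches this bound up to logarithms for every fixed $r$. Unrestricted weights require the larger factor $\kappa^{1/2}$.
- With three terms and $q=1$, any constant factor can require $n/\operatorname{polylog}n$ queries on matrices of order at most $n$. Reading the whole matrix takes $n$.
- The hard weight has no approximate whitening map with fewer than $n/\operatorname{polylog}n$ Kronecker terms.

Table 1: Worst-case queries over all dimensions, for $\epsilon\le10^{-6}$. Logarithms of $q$ and $\kappa$ are omitted. Each row is both an upper and a lower bound.

| Weight | Queries | Upper bound |
|---|---|---|
| One term | $\sqrt{q/\epsilon}$ | Dewasurendra (2026) |
| Two terms | $\sqrt{q/\epsilon}$ | Proposition 1 |
| Fixed $r\ge3$ terms | $\kappa^{1/4}\sqrt{q/\epsilon}$ | Theorem 2 |
| Unrestricted | $\kappa^{1/2}\sqrt{q/\epsilon}$ | Theorem 2 |

**Why a short weight can be hard.** After $k$ queries, the algorithm knows linear functionals $\langle Z,A\rangle_F$ of rank at most $k$. The loss is quadratic, and cancellation lets a short quadratic form equal the square of a high-rank functional on a subspace. We construct such a subspace and penalize departures from it. Most directions inside it are then nearly free, and noise in those directions conceals the one that matters.

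## 2 Why Two Terms Are Harmless

The following decomposition is known (Cariello, 2014; De las Cuevas et al., 2019). We include its short proof.

**Proposition 1 (Two terms).** *For a two-term weight, factor $1+\epsilon$ is achievable with probability $0.9$ using twice the queries in (3).*

*Proof.* Put $p(x)=(x^\top\Omega_1x,\,x^\top\Omega_2x)$. Testing $W$ on rank-one matrices gives $p_1(x)\Gamma_1+p_2(x)\Gamma_2\succ0$ for $x\ne0$. Taking traces shows that $p$ maps the unit sphere to a compact subset of an open half-plane. Let $p^+,p^-$ be points of this set on its two extreme rays.

If the rays coincide, $W$ has one term. Otherwise write $p(x)=\sum_\pm(x^\top\Omega_\pm x)p^\pm$, which defines $\Omega_\pm\succeq0$. With $\Gamma_\pm=p_1^\pm\Gamma_1+p_2^\pm\Gamma_2\succ0$,

$$\|M\|_W=\big\|\Omega_+^{1/2}M\Gamma_+^{1/2}\oplus\Omega_-^{1/2}M\Gamma_-^{1/2}\big\|_F.$$

Apply (3) to the images of $A$ and $\mathcal L$. A query to the image of $A$ costs two queries to $A$. □

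## 3 Main Theorems and Algorithm

Throughout, $c,C$ and all implied constants are universal. Write $B_\star$ for the minimizer in (2), and let $B_1,\dots,B_q$ be a $W$-orthonormal basis of $\mathcal L$. For $B\in\mathcal L$,

$$\|A-B\|_W^2=\mathrm{OPT}^2+\|B-B_\star\|_W^2. \tag{4}$$

**Theorem 2 (Upper bound).** *Let $K=\min\{\sqrt\kappa,\sqrt r\,\kappa^{1/4}\}$ for an $r$-term weight, and $K=\sqrt\kappa$ for an unrestricted weight. For $\epsilon\in(0,1)$, factor $1+\epsilon$ is achievable with probability $0.9$ using*

$$O\Big(K\sqrt q\,\big(\epsilon^{-1/2}+\log(2\kappa)\big)+\sqrt q\log(2q)\Big)$$

*nonadaptive queries.*

**Theorem 3 (Lower bounds).** *The following hold for adaptive randomized algorithms that succeed with probability at least $1/3$ on every $A$.*

*(a) For all $\kappa\ge1$, $q\ge1$ and $0<\epsilon\le10^{-6}$, there are a three-term weight of condition number at most $\kappa$ and a $q$-dimensional family for which factor $1+\epsilon$ requires*

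$$c\,\frac{\kappa^{1/4}\sqrt{q/\epsilon}}{\log^C(2\kappa)}$$

*queries.*

*(b) For all sufficiently large $n$ and all $\alpha\ge1$, there are a three-term weight on square matrices of order at most $n$ and a one-dimensional family for which factor $\alpha$ requires more than $n/\log^C(\alpha n)$ queries. The condition number is at most $(\alpha n)^4\log^C(\alpha n)$.*

*(c) In the parameter range of (a), some unrestricted weight of condition number at most $\kappa$ and some $q$-dimensional family require $c\sqrt{\kappa q/\epsilon}$ queries.*

The algorithm splits the spectrum of $W$. It reads the low part from $A$ and the high part from $W(A)$.

*Proof of Theorem 2.* We use Dewasurendra's spectral split as an estimation primitive. Suppose $C_1,\dots,C_q$ are known, $\sum_i\|C_i\|_F^2\le\gamma$, and $R$ can be queried. Let $P$ project onto the top $k$ eigenvectors of $\sum_iC_iC_i^\top$. Obtain $PR$ from left queries, and estimate $\langle C_i,R\rangle_F$ by

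$$\langle PC_i,PR\rangle_F+\frac1k\sum_{l=1}^k\langle(I-P)C_ig_l,Rg_l\rangle$$

with independent standard Gaussian vectors $g_l$. The estimate is unbiased, with variance at most $2\|R^\top(I-P)C_i\|_F^2/k$. The remaining eigenvalues are at most $\gamma/k$. Thus $2k$ queries give total mean squared error at most

$$2\gamma\|R\|_F^2/k^2. \tag{5}$$

Scale $W$ so that $\kappa^{-1}I\preceq W\preceq I$. Let $\Pi$ be its spectral projector for eigenvalues at most $\mu$. Then

$$\langle B_i,R\rangle_W=\langle W\Pi B_i,R\rangle_F+\langle(I-\Pi)B_i,W(R)\rangle_F.$$

For the first term, $\gamma=\mu q$ and $\|R\|_F^2\le\kappa\|R\|_W^2$. For the second, $\gamma=q/\mu$ and $\|W(R)\|_F^2\le\|R\|_W^2$, and each query costs $r$ products. By (5), total mean squared error $\delta\|R\|_W^2$ costs

$$O\big((\sqrt{\mu\kappa}+r/\sqrt\mu)\sqrt{q/\delta}\big).$$

Take $\mu=r/\sqrt\kappa$ if this is below one. Otherwise, and for unrestricted weights, take $\mu=1$, so that the second term is absent. The cost is $O(K\sqrt{q/\delta})$.

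Given $B\in\mathcal L$, apply this procedure to $R=A-B$ and add the estimated coefficients to $B$. By (4), the excess $e=\|B-B_\star\|_W^2$ is replaced by one of expectation at most $\delta(\mathrm{OPT}^2+e)$.

Initialize with a factor-two Frobenius fit from (3), at success probability $0.99$. On that event $e\le4\kappa\,\mathrm{OPT}^2$. After $\lceil\log_2(4\kappa)\rceil$ updates with $\delta=1/2$, we have $\mathbb Ee\le2\,\mathrm{OPT}^2$. One more update with $\delta=\epsilon/30$ gives $\mathbb Ee\le\epsilon\,\mathrm{OPT}^2/10$. Markov's inequality gives $e\le2\epsilon\,\mathrm{OPT}^2$ with probability $0.95$, and (4) finishes the proof. No query vector depends on a response. □

## 4 A Trace with a Short Square

Let $d=2^m$ with $m\ge2$. Index rows and columns by $0,\dots,d-1$, and number binary digits from the most significant. We work with complex matrices and the real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$, summed over components for tuples.

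Let $E_t^b$ project onto the indices whose $t$th bit is $b$. Define

$$g_t=E_t^0-E_t^1,\qquad \partial_tY=\tfrac12(Y-g_tYg_t),\qquad \mathcal P_t=\prod_{u\le t}(I-\partial_u).$$

Thus $\partial_t$ keeps the entries whose indices differ in bit $t$. The map $\mathcal P_t$ keeps those whose indices agree in the first $t$ bits, and $\mathcal P_0=I$.

Let $J$ be the reversal permutation and $\omega=e^{2\pi i/d}$. Set $V_{aj}=\omega^{aj}/\sqrt d$ for $j<d/2$, and $V_{aj}=0$ otherwise. Consider the linear system

$$
\begin{aligned}
E_t^1ME_t^0-\sum_{u<t}\partial_uY_{t,u}&=0 &&(1\le t\le m),\\
E_t^1TE_t^0-\sum_{u<t}\partial_uY'_{t,u}&=0 &&(1\le t\le m),\\
M-VTV^*-\sum_{u\le m}\partial_uY''_u&=0,\\
M_\pm-\tfrac12(M\pm JMJ)&=0.
\end{aligned}\tag{6}
$$

The unknown tuple $\mathbf x$ consists of the $d\times d$ matrices $M,T,M_\pm$ and the *witnesses* $Y_{t,u},Y'_{t,u},Y''_u$. Put

$$\tau(\mathbf x)=\sum_{i<d/2}T_{ii}.$$

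**Lemma 4 (Square of the trace).** *A pair $(M,T)$ extends to a solution of (6) exactly when both matrices are upper triangular and $M-VTV^*$ has zero diagonal. Every solution satisfies*

$$\|M_+\|_F^2-\|M_-\|_F^2=|\tau(\mathbf x)|^2/d. \tag{7}$$

*Some solution $\mathbf b$ has $\tau(\mathbf b)=d/2$ and $\|\mathbf b\|^2\le2d$.*

*Proof.* The kernel of $\mathcal P_t$ is the sum of the ranges of $\partial_1,\dots,\partial_t$. The first line of (6) is therefore solvable exactly when $\mathcal P_{t-1}(E_t^1ME_t^0)=0$ for every $t$. This says that $M_{ij}=0$ whenever $i>j$, with $t$ the first differing bit. The second line is the same condition on $T$. The third says that $\mathcal P_m(M-VTV^*)=0$.

For a solution, the diagonal of $M$ has the form

$$M_{aa}=\frac1d\sum_{l=0}^{d/2-1}\tau_l\,\omega^{-al},\qquad \tau_0=\tau(\mathbf x).$$

Since $JMJ$ is lower triangular, the left side of (7) is

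$$\langle M,JMJ\rangle=\operatorname{Re}\sum_a\overline{M_{aa}}\,M_{d-1-a,d-1-a}
=\frac1{d^2}\operatorname{Re}\sum_{l,l'}\overline{\tau_l}\,\tau_{l'}\,\omega^{l'}\sum_a\omega^{a(l+l')}.$$

As $0\le l+l'<d$, only $l=l'=0$ survives.

For $\mathbf b$, take $T=I$, $M=M_+=I/2$ and $Y''_u=\partial_u\mathcal P_{u-1}(I/2-VV^*)$, with all other components zero. Its squared norm is $7d/4$. □

To obtain the factor $\sqrt{q/\epsilon}$, we will replace every scalar entry by an $h\times h$ block and tensor all coefficient matrices with $I_h$. Call the resulting tuples *amplified*. Then $\tau(\mathbf x)$ is an $h\times h$ matrix. Let $\mathcal K_h$ be the space of amplified solutions with $\tau=0$.

## 5 Proof That the Trace Is Hidden

An algorithm can query the witnesses as well as $M$ and $T$. We show that this gains only logarithmic factors. Our robust substitute for rank is

$$\Phi(X)=\log\det(I+X^*X).$$

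**Lemma 5 (Log-determinant rules).**

*(i) $\Phi(X)\le\|X\|_F^2$. If $\operatorname{rank}X\le k$ and $\|X\|_F^2\le\Lambda k$, then $\Phi(X)\le k\log(1+\Lambda)$.*

*(ii) Multiplication by contractions on either side does not increase $\Phi$, and $\Phi(X_1+\dots+X_s)\le s\sum_i\Phi(X_i)$.*

*(iii) If $X$ is block triangular with square diagonal blocks, then $\Phi(X)\ge\sum_a\Phi(X_{aa})$.*

*Proof.* Part (i) follows from concavity of the logarithm. Contractions do not increase singular values. For sums, use $(\sum X_i)^*(\sum X_i)\preceq s\sum X_i^*X_i$, subadditivity of $\log\det(I+\cdot)$ on semidefinite matrices, and $\log(1+sx)\le s\log(1+x)$.

For (iii), Cauchy–Binet writes $\det(I+X^*X)$ as the sum of squared moduli of all minors of $X$, including the empty one. Keep the minors that use equally many rows and columns from each block. They factor over the diagonal blocks and contribute $\prod_a\det(I+X_{aa}^*X_{aa})$. □

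The next lemma is the main analytic step. A matrix that commutes with each $g_u$ up to low rank is block diagonal up to a matrix with small $\Phi$.

**Lemma 6 (Gluing).** *Let $t\le m$, $k>0$ and $\Lambda\ge2$. Let $\Theta$ have order $dh$. Suppose that, for every $u\le t$,*

$$\partial_u\Theta=Z_u+\Xi_u,\qquad \operatorname{rank}Z_u\le k,\quad \|Z_u\|_F^2\le\Lambda k,\quad \|\Xi_u\|_F^2\le k.$$

*Then some $U$ in the range of $\mathcal P_t$ satisfies $\Phi(\Theta-U)\le Cmk\log^2\Lambda$.*

*Proof.* The gradient of $\Phi$ is $2f$, where $f(X)=X(I+X^*X)^{-1}$. The matrix $f(X)$ has operator norm at most $1/2$. It is the upper right block of $(H-iI)^{-1}$, where $H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. The resolvent identity therefore gives

$$\|f(X)-f(X')\|_F^2\le2\min\{\operatorname{rank}(X-X'),\ \|X-X'\|_F^2\}. \tag{8}$$

Since the $\partial_u$ are coordinate projections,

$$\|Y-\mathcal P_tY\|_F^2\le\sum_{u\le t}\|\partial_uY\|_F^2. \tag{9}$$

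For integers $j\le0$, define

$$\psi_j=\min_{U\in\operatorname{range}\mathcal P_t}\Phi\big(2^{j/2}(\Theta-U)\big).$$

The minimum exists because $\Phi$ tends to infinity with the norm. Fix $j<0$ and let $X=2^{j/2}(\Theta-U)$ attain it. Stationarity gives $\mathcal P_tf(X)=0$.

The difference $X-g_uXg_u=2^{1+j/2}\partial_u\Theta$ is a matrix of rank at most $k$ plus one of Frobenius norm at most $2\sqrt k$. Also $f(g_uXg_u)=g_uf(X)g_u$. Two applications of (8) give $2\|\partial_uf(X)\|_F\le3\sqrt{2k}$. By (9),

$$\|f(X)\|_F^2\le\tfrac92mk.$$

Use the same $U$ as a candidate at scales $j-1$ and $j+1$. If $x_l$ are the squared singular values of $X$, then

$$
\begin{aligned}
\psi_{j+1}-2\psi_j+\psi_{j-1}
&\le\sum_l\log\frac{(1+2x_l)(1+x_l/2)}{(1+x_l)^2}\\
&\le\frac12\sum_l\frac{x_l}{(1+x_l)^2}=\frac12\|f(X)\|_F^2\le3mk.
\end{aligned}\tag{10}
$$

Taking $U=\mathcal P_t\Theta$ and applying (9) shows that $0\le\psi_j\le2^{j+2}m\Lambda k$. Put $j_0=\lceil\log_2\Lambda\rceil+2$. Both $\psi_{-j_0}$ and $\psi_{-j_0}-\psi_{-j_0-1}$ are at most $mk$. Summing (10) twice gives $\psi_0\le5mkj_0^2$. □

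For an amplified tuple $\mathbf z$, define the real $h\times h$ matrix $\mathbf z_{\mathbf b}$ by $\langle\mathbf z_{\mathbf b},G\rangle=\langle\mathbf z,\mathbf b\otimes G\rangle$ for all real $G$. Singular values are listed in decreasing order.

**Lemma 7 (Hidden trace).** *There is a universal $C_1$ with the following property. Let $\Lambda\ge2$, $L=m+\log_2\Lambda$ and $k=dh/L^{C_1}$. Suppose every component of $\mathbf z$ has rank at most $k$, $\|\mathbf z\|^2\le\Lambda k$, and the projection of $\mathbf z$ onto $\mathcal K_h$ has squared norm at most $k$. Then*

$$\sigma_{\lceil h/2\rceil}(\mathbf z_{\mathbf b})\le d.$$

*Proof.* Call a matrix *light* if its $\Phi$ is at most $kL^{O(1)}$, with an exponent independent of $C_1$. By Lemma 5, lightness survives multiplication by contractions and sums of $O(m)$ terms. We nest these operations only a bounded number of times.

Let $\Xi$ be the projection of $\mathbf z$ onto $\mathcal K_h$. Every component of $\mathbf w=\mathbf z-\Xi$ is light. Since $\mathbf w\perp\mathcal K_h$, it lies in the range of the adjoint of the equations defining $\mathcal K_h$. Write $\Theta_t,\Theta'_t,\Theta'',\Theta_\pm$ for multipliers of the four lines of (6), and $S\in\mathbb C^{h\times h}$ for the multiplier of $\tau=0$.

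The components of $\mathbf w$ at $M_\pm$ are $\Theta_\pm$, so these are light. The witness components are $-\partial_u\Theta_t$, $-\partial_u\Theta'_t$ and $-\partial_u\Theta''$. Lemma 6 applies to all three kinds. Up to light matrices, $\Theta_t$ and $\Theta'_t$ lie in the range of $\mathcal P_{t-1}$, and $\Theta''$ equals a block diagonal matrix $D$ with $h\times h$ blocks.

The remaining components are

$$
\begin{aligned}
\mathbf w_M&=\sum_tE_t^1\Theta_tE_t^0+\Theta''-\tfrac12\sum_\pm(\Theta_\pm\pm J\Theta_\pm J),\\
\mathbf w_T&=\sum_tE_t^1\Theta'_tE_t^0-V^*\Theta''V+(I_{d/2}\oplus0)\otimes S.
\end{aligned}
$$

If $U$ is in the range of $\mathcal P_{t-1}$, then $E_t^1UE_t^0$ is strictly block lower triangular. The first identity thus shows that some block triangular matrix with diagonal $D$ is light. By Lemma 5(iii), $D$ is light, and so is $\Theta''$.

The second identity now shows that some block triangular matrix with diagonal $(I_{d/2}\oplus0)\otimes S$ is light. Another use of Lemma 5(iii) gives

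$$\tfrac d2\,\Phi(S)\le kL^{O(1)}.$$

The tuple $\mathbf b\otimes G$ solves (6) and has $\tau=dG/2$. Hence $\mathbf z_{\mathbf b}/d=(S+\overline S)/4+\Xi_{\mathbf b}/d$, where $\|\Xi_{\mathbf b}\|_F^2\le2dk$. For sufficiently large $C_1$,

$$\Phi(\mathbf z_{\mathbf b}/d)\le kL^{O(1)}/d\le h/4.$$

If $\lceil h/2\rceil$ singular values of $\mathbf z_{\mathbf b}/d$ exceeded one, the left side would exceed $(h/2)\log2>h/4$. □

## 6 Realization with Three Terms

Penalizing the equations (6) directly would use polylogarithmically many Kronecker terms. We reduce the number to three by drawing every right factor from one quadratic pencil. The reduction must be efficient, since a polynomial loss in $\kappa$ would change the exponent.

**Lemma 8 (Quadratic pencil).** *Let $F,a_1,b_1,\dots,a_s,b_s$ be real contractions of order $N_0$, with $F$ symmetric. Suppose that, for some $\beta\ge1$ and all $X$,*

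$$\operatorname{tr}(X^\top FX)\ge-\beta\|X\|_F\max_j\|a_jXb_j\|_F. \tag{11}$$

*Put $\mathcal E(X)=X\oplus a_1X\oplus\dots\oplus a_sX\oplus X\oplus X$. There is $p=(2s\beta)^{O(1)}$ such that, for every $\eta\in(0,1)$, some three-term weight on matrices of order $(s+3)N_0$ satisfies*

$$(\eta/p)I\preceq W\preceq(p/\eta)I,$$

*and, whenever all $a_jXb_j$ vanish,*

$$0\le\|\mathcal E(X)\|_W^2-\operatorname{tr}(X^\top FX)\le p\eta\|X\|_F^2. \tag{12}$$

*Proof.* Append two trivial constraints with $a_j=I$ and $b_j=0$, and let $s$ now count all constraints. Let $Q_j$ be the orthogonal projector onto the row vectors $y$ with $yb_j=0$. For a matrix $x=(y,z_1,\dots,z_s)$, divided into column blocks of width $N_0$, define

$$\ell_\theta(x)=\Big\|y-\sum_l(\theta-3l)z_lQ_l\Big\|_F^2+\sum_l\big((\theta-3l)^2-1\big)\|z_l\|_F^2. \tag{13}$$

Then $\ell_\theta(x)=\operatorname{tr}(x\Gamma(\theta)x^\top)$ for a symmetric pencil $\Gamma(\theta)=\Gamma_0+\theta\Gamma_1+\theta^2\Gamma_2$.

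At $\theta=0$, every coefficient in the last sum is at least eight. Thus $\Gamma_0$ has eigenvalues between $s^{-O(1)}$ and $s^{O(1)}$. Its top left block is $I$. At $\theta=3j\pm1$, the coefficient is zero for $l=j$ and at least three otherwise.

Let $\widetilde X$ have block rows $x_0,\dots,x_s$, with $x_0=(X,X'_1,\dots,X'_s)$. Define the nonnegative form

$$\mathcal D(\widetilde X)=\sum_{j=1}^s\sum_\pm\ell_{3j\pm1}(a_jx_0\pm x_j).$$

In the summand indexed by $(j,\pm)$, formula (13) gives $\|z_l\|_F\le\sqrt{\mathcal D}$ for $l\ne j$. Multiplying the matrix in its first term by $b_j$ removes $z_j$, so $\|yb_j\|_F\le s^{O(1)}\sqrt{\mathcal D}$. Averaging over the two signs removes $x_j$ and yields

$$\|a_jXb_j\|_F\le s^{O(1)}\sqrt{\mathcal D},\qquad \|a_jX'_l\|_F\le\sqrt{\mathcal D}\quad(l\ne j).$$

The two trivial constraints give $\|X'_l\|_F\le\sqrt{\mathcal D}$ for every $l$. Together with (11), this implies

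$$\operatorname{tr}(Fx_0\Gamma_0x_0^\top)\ge-2p_0\sqrt{\ell_0(\widetilde X)\,\mathcal D(\widetilde X)}$$

for some $p_0=(2s\beta)^{O(1)}$. Define

$$\|\widetilde X\|_W^2=\operatorname{tr}(Fx_0\Gamma_0x_0^\top)+2\eta\,\ell_0(\widetilde X)+\frac{p_0^2}{\eta}\,\mathcal D(\widetilde X). \tag{14}$$

By the arithmetic–geometric mean inequality, this is at least $\eta\,\ell_0(\widetilde X)$. The upper spectral bound holds term by term. Each summand of (14) has the form $\operatorname{tr}(\widetilde X^\top\Omega\widetilde X\Gamma(\theta))$ with $\Omega$ symmetric. Collecting the coefficients of $\Gamma_0,\Gamma_1,\Gamma_2$ leaves three terms.

Finally, suppose $\widetilde X=\mathcal E(X)$ and all constraints hold. The summand $(j,\pm)$ has $y=a_jX=a_jXQ_j$, $z_j=\pm a_jX$, and all other $z_l$ zero. It vanishes, so (14) gives (12). □

Extend a weight to $h\times h$ blocks by replacing $\Omega_l,\Gamma_l$ with $\Omega_l\otimes I_h,\Gamma_l\otimes I_h$. This preserves the number of terms and the condition number. Write $\|Z\|_*^2=\langle Z,W^{-1}(Z)\rangle_F$ for the dual norm. Define $Z_B$ by $\langle Z_B,G\rangle_F=\langle Z,B\otimes G\rangle_F$.

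**Proposition 9 (Hard weight).** *Let $d=2^m\ge4$, $0<\eta\le1/2$ and $L=m+2\log_2(1/\eta)$. There are a three-term weight on matrices of order $N\le dm^C$, with $\kappa\le m^C\eta^{-2}$, and a matrix $B$ with $\|B\|_W=1$, such that for every $h$,*

$$\operatorname{rank}Z\le dh/L^C\quad\Longrightarrow\quad\sigma_{\lceil h/2\rceil}(Z_B)\le L^C\sqrt{\eta/h}\;\|Z\|_*. \tag{15}$$

*Proof.* Split (6) into real and imaginary parts. The real system has $O(m^2)$ unknowns and $O(m^2)$ terms. Each term is an unknown multiplied on both sides by contractions.

Form a block matrix $X$ with one diagonal block for each unknown and one further copy for each term in which it occurs. Let $e_l$ be the inclusion of block $l$. Impose three kinds of constraint:

- $e_l^\top Xe_{l'}=0$ for $l\ne l'$.
- $(e_l-e_{l'})^\top X(e_l+e_{l'})=0$ when $l'$ is a copy of $l$.
- $(\sum_lu_le_l^\top)X(\sum_le_lv_l)=0$ for each real equation $\sum_lu_lX_{ll}v_l=0$, written using its own copies.

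After padding the factors with zeros and rescaling, these are $m^{O(1)}$ constraints $a_jXb_j=0$ with square contractions. Their solutions are exactly the block diagonal encodings of solutions of (6). Let $F$ be $\pm I$ on the original blocks for the real and imaginary parts of $M_\pm$, and zero elsewhere.

To check (11), put $\rho=\max_j\|a_jXb_j\|_F\le\|X\|_F$. The matrix $X$ is within $m^{O(1)}\rho$ of the encoding of a tuple that violates (6) by at most $m^{O(1)}\rho$. Apply $\mathcal P_{t-1}$ to the first two lines of (6), and $\mathcal P_m$ to the third. This shows that the strictly lower parts of $M$ and $T$, and the diagonal of $M-VTV^*$, have norm at most $m^{O(1)}\rho$.

Delete those lower parts, reset the diagonal of $M$, and recompute $M_\pm$. The change has norm at most $m^{O(1)}\rho$, and Lemma 4 makes $\|M_+\|_F^2-\|M_-\|_F^2$ nonnegative afterward. This proves (11) with $\beta=m^{O(1)}$.

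Take $W$ from Lemma 8, and let $\iota$ be the encoding followed by $\mathcal E$. By (7) and (12), there is $p=m^{O(1)}$ such that

$$\|\iota\mathbf x\|_W^2\le p\eta\|\mathbf x\|^2\quad(\mathbf x\in\mathcal K_h),\qquad \|\iota\mathbf x\|_W^2\le(p/\eta)\|\mathbf x\|^2\quad(\text{all }\mathbf x). \tag{16}$$

For $h>1$, these follow by summing the scalar inequalities over the $h^2$ positions within a block. Also $\|\iota\mathbf b\|_W^2\ge d/4$. Set $B=\iota\mathbf b/\|\iota\mathbf b\|_W$.

Put $k=dh/L^{C_1}$ and scale $Z\ne0$ so that $\|Z\|_*^2=k/(p\eta)$. The map $\iota$ is a sum of $m^{O(1)}$ two-sided multiplications of real or imaginary parts. For large $C$, the rank bound in (15) therefore makes every component of $\mathbf z=\iota^*Z$ have rank at most $k$. By (16), the other hypotheses of Lemma 7 hold with $\Lambda=\eta^{-2}$. Hence

$$\sigma_{\lceil h/2\rceil}(Z_B)\le2\sqrt d=2\sqrt{pL^{C_1}\eta/h}\;\|Z\|_*.\qquad\square$$

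## 7 Lower Bounds and Optimality

A Gaussian prior turns a uniform statement about low-rank functionals into an adaptive lower bound.

**Lemma 10 (Gaussian criterion).** *Let $A$ be a centered Gaussian matrix and $\theta_i=\langle B_i,A\rangle_W$. Suppose $v>0$ and*

$$\operatorname{Var}(\theta_i-\langle Z,A\rangle_F)\ge v$$

*for every $i$ and every $Z$ of rank at most $k$. If $3000(\alpha^2-1)\,\mathbb E\,\mathrm{OPT}^2\le qv$, then an algorithm using at most $k$ queries achieves factor $\alpha$ with probability at most $1/5$.*

*Proof.* Fix the algorithm's random seed. Each query is determined by earlier responses. By sequential conditioning, the posterior is the Gaussian prior conditioned on the realized linear measurements. Every functional in their span has rank at most $k$. Thus each posterior variance is at least $v$, and the posterior covariance $\Sigma$ of $\theta$ has trace at least $qv$.

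For any estimate $\widehat\theta$ determined by the transcript and any $\lambda>0$, the posterior satisfies

$$\mathbb E\,e^{-\lambda\|\theta-\widehat\theta\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le(2\lambda qv)^{-1/2}.$$

With $\lambda=150/(qv)$, this bounds the probability of $\|\theta-\widehat\theta\|^2\le qv/300$ by $\sqrt{e/300}<0.1$. Markov's inequality bounds the probability of $(\alpha^2-1)\mathrm{OPT}^2>qv/300$ by $0.1$. By (4), success requires one of these events. □

*Proof of Theorem 3.* Let $h$ be a power of two. Tensor products of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

divided by $\sqrt h$, form an orthonormal basis $O_1,\dots,O_{h^2}$ of $\mathbb R^{h\times h}$. All their singular values equal $h^{-1/2}$. We will also use $(1+\epsilon)^2-1\le3\epsilon$.

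*Part (c).* Take the largest $h$ with $h^2\le\kappa q/(10^5\epsilon)$, so that $h^2\ge q$. Let $\mathcal L$ be the span of $O_1,\dots,O_q$. Let $W$ be the identity on $\mathcal L$ and $\kappa^{-1}I$ on its orthogonal complement. Give $A$ independent standard Gaussian entries.

Then $\mathbb E\,\mathrm{OPT}^2\le h^2/\kappa$, while $\|O_i-Z\|_F^2\ge1/2$ whenever $\operatorname{rank}Z\le h/2$. Lemma 10 applies with $v=1/2$ and $k=h/2$.

*The instance for (a) and (b).* Fix $d=2^m\ge4$ and $\alpha\ge1$. Put $L_0=\log_2(\alpha d)$ and $\eta=(\alpha d)^{-2}L_0^{-C'}$. In Proposition 9 we have $L\le(5+2C')L_0$. Since $L_0\ge2$, a sufficiently large universal $C'$ ensures

$$L^C\sqrt\eta\le1/\varsigma,\qquad \varsigma:=110\,\alpha N.$$

The condition number is at most $(\alpha d)^4L_0^{O(1)}$.

For $q\le h^2$, take the family with basis $B_i=B\otimes O_i$, $i\le q$, and draw

$$A=\varsigma\,B\otimes G+H.$$

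Here $G$ has independent standard Gaussian entries, and $H$ is an independent standard Gaussian for the $W$ inner product. Then

$$\mathbb E\,\mathrm{OPT}^2\le\varsigma^2(h^2-q)+N^2h^2. \tag{17}$$

Let $\operatorname{rank}Z\le dh/L^C$ and $x=\|Z\|_*/\varsigma$. By (15), at least $h/2$ singular values of $Z_B$ are at most $x/\sqrt h$. Mirsky's singular value inequality gives $\|O_i-Z_B\|_F^2\ge\frac12(1-x)_+^2$. Therefore

$$
\begin{aligned}
\operatorname{Var}\big(\varsigma\langle O_i,G\rangle_F-\langle Z,A\rangle_F\big)
&=\varsigma^2\|O_i-Z_B\|_F^2+\|Z\|_*^2\\
&\ge\varsigma^2\big(\tfrac12(1-x)_+^2+x^2\big)\ge\varsigma^2/3.
\end{aligned}
$$

The coefficient $\theta_i$ differs from $\varsigma\langle O_i,G\rangle_F$ by a variable of variance one. Since $\varsigma/\sqrt3-1\ge\varsigma/2$, the variance hypothesis of Lemma 10 holds with

$$v=\varsigma^2/4,\qquad k=dh/L^C.$$

*Part (a).* Use this instance with $\alpha=1$, and take the largest $h$ with $h^2\le q/(10^5\epsilon)$. Again $h^2\ge q$. By (17), $\mathbb E\,\mathrm{OPT}^2\le2\varsigma^2h^2$, so Lemma 10 rules out factor $1+\epsilon$.

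Choose the largest $d$ for which the bound $d^4L_0^{O(1)}$ is at most $\kappa$. Then $k$ has the claimed size. If no $d\ge4$ qualifies, $\kappa$ is bounded by a universal constant, and part (c) with the Frobenius weight suffices.

*Part (b).* Take $h=q=1$ and the largest $d$ with $dm^C\le n$. Now $\mathbb E\,\mathrm{OPT}^2\le N^2$ and $v=3025\alpha^2N^2$. Lemma 10 rules out factor $\alpha$ with $d/L^C$ queries, and $d/L^C\ge n/\log^{O(1)}(\alpha n)$. □

The same example rules out approximate versions of the whitening reduction.

**Corollary 11 (No short whitening map).** *Let $W$ be the weight in Theorem 3(b). Suppose that, for all $M$,*

$$\sum_i\langle Z_i,M\rangle_F^2\le\|M\|_W^2\le\alpha^2\sum_i\langle Z_i,M\rangle_F^2.$$

*Then some $Z_i$ has rank greater than $n/\log^C(\alpha n)$. In particular, a norm $\|\sum_{l\le t}a_lMb_l\|_F$ within factor $\alpha$ of $\|M\|_W$ needs $t>n/\log^C(\alpha n)$, whatever its output dimensions.*

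*Proof.* Taking a trace in the first inequality gives $\sum_i\|Z_i\|_*^2\le N^2$. If every rank were at most $d/L^C$, then (15) with $h=1$ would give $|\langle Z_i,B\rangle_F|\le\|Z_i\|_*/\varsigma$. The second inequality at $M=B$ would read $1\le\alpha^2N^2/\varsigma^2<1$. For the last claim, each entry of $\sum_la_lMb_l$ is a functional of rank at most $t$. □

## 8 Related Work and Discussion

The closest result is the covariance-weighted theorem of Dewasurendra (2026). Our algorithm uses that paper's partial-trace split, offset variance bound and Frobenius guarantee. Its added step is to divide the spectrum of the weight between $A$ and $W(A)$. Lemma 10 follows the Gaussian conditioning argument in the same paper's Proposition 10. The lower bounds there, and those for sparsity patterns (Amsel et al., 2026b; Musco and Ramesh, 2026), concern the Frobenius norm. By (3), they cannot grow with the ambient dimension at fixed $q$ and $\epsilon$.

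Condition numbers also govern the matvec complexity of linear systems and Gaussian sampling (Dereziński et al., 2026; Chewi et al., 2023). In those problems the ill-conditioned matrix is the unknown. Here the algorithm holds the weight explicitly and may factor it for free.

The boundary between two and three terms is familiar in quantum information. Two-term positive operators are separable, while three-term ones can require exact purifications of unbounded rank (De las Cuevas et al., 2013, 2019). The examples for the latter are diagonal operators built from slack matrices of polygons. Lemma 8 uses a matrix-valued version of that geometry. A diagonal weight is a sum of squares of rank-one functionals, so those examples cannot give Corollary 11.

The identity (7) is modeled on multiplicative secret sharing, where a product of secrets is recovered from products of shares (Shamir, 1979; Cramer et al., 2000). The log-determinant is a standard surrogate for rank (Fazel et al., 2003). Passing from a rank bound to a Frobenius bound and then using a spectral gap follows the construction of dimension expanders by Lubotzky and Zelmanov (2008). Lemma 6 performs that step at every scale, re-optimizing the block diagonal part each time.

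We have not optimized the logarithmic factors, and the constants in the construction are large. The dependence on $r$ in Theorem 2 remains open when $r$ grows polynomially with $\kappa$. By Corollary 11, the hard weight is not a mixture of covariance pairs, so our three-term lower bounds make no claim about that subclass.
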